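# U-Calibration with Unboundedly Many Outcomes: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In *U-calibration*, a forecaster publishes distributions over outcomes so that every agent who best responds to them has low regret. With $K$ outcomes and $T$ rounds, the optimal pseudo U-calibration error is $\Theta(\sqrt{KT})$ (Luo et al., 2024), which is vacuous once $K\ge T$. We determine which agents can still be served when the outcome space is infinite and unstructured. For every decision problem with finitely many loss values, the optimal error falls into exactly one of three regimes: $O(T^{1-c})$ for some $c>0$, $T/(\log T)^{1-o(1)}$, or $\Theta(T)$. Two combinatorial parameters decide the regime, and one forecaster that knows only $T$ attains the correct regime for all problems at once.

We also show that the middle regime disappears when outcomes are labeled examples whose labels the forecaster may flip. The optimal error over classes of Littlestone dimension $d$ is then $T^{1-\Theta(1/d)}$. In particular, every online learnable binary class has a proper agnostic learner with polynomially vanishing average regret that makes one non-adaptive call to empirical risk minimization per round.

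## 1 Introduction

We study sequential forecasting for agents whose objectives the forecaster does not know. In round $t=1,\dots,T$, the forecaster announces a distribution $p_t$ over an outcome space $\mathcal Y$. Each agent takes an action that is optimal under $p_t$, and then the outcome $y_t$ is revealed.

Kleinberg et al. (2023) observed that such an agent evaluates the forecast by a proper loss, and called a forecaster *U-calibrated* if it has low regret for all bounded proper losses. For $|\mathcal Y|=K$, Luo et al. (2024) proved that the best guarantee on the expected regret is $\Theta(\sqrt{KT})$.

However, outcomes such as documents, requests, or labeled images may never repeat. A bound in terms of $K$ then says nothing, and the matching lower bound shows that some agents cannot be helped. Yet many agents face simple problems, which they could learn by themselves regardless of $K$. This leads to the question that we address:

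*"Which decision problems can a common forecast serve, and how fast, when the number of outcomes is unbounded?"*

### 1.1 Contributions and Technical Overview

We classify all decision problems with finitely many loss values. Two parameters matter. The first is the Littlestone dimension $d$. The second, which we call the *height* $h$, is the length of the longest sequence of outcomes that eliminate actions one after another.

| Condition | Optimal error | Example, with $a,z\in\mathbb N$ |
|---|---|---|
| $h<\infty$ | $O(T^{1-c/d^2})$ | guess the outcome: loss $\mathbf 1[a\ne z]$ |
| $h=\infty$, $d<\infty$ | $T/(\log T)^{1-o(1)}$ | avoid the outcome: loss $\mathbf 1[a=z]$ |
| $d=\infty$ | $\Theta(T)$ | exceed the outcome: loss $\mathbf 1[a\le z]$ |

An agent learning alone has regret $\widetilde O(\sqrt T)$ in both of the first two regimes (Ben-David et al., 2009). The height thus determines exactly when relying on a common forecast is exponentially slower than learning alone.

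- In Section 3.1, we give one algorithm for all regimes: Follow-the-Leader with heavy-tailed random weights and a random delay. For the polynomial bound, we show that the weights break near-ties at many time scales. A counting argument then shows that a Littlestone class cannot keep producing new ones.
- For the middle regime, we write the cost of the delay as an antisymmetric sum over time scales. The main ingredient is a bilinear martingale inequality (Lemma 3). On a matrix of finite Littlestone dimension, $m$ scales together contribute only $\mathrm{polylog}(m)$.
- In Section 3.2, we prove the lower bounds, which hold for all forecasters.
- In Section 4, we show that flipping a few labels gives a polynomial rate for *every* Littlestone class, with an exponent that is optimal up to the constant in $\Theta(1/d)$.

### 1.2 Related Work

The upper bound of Luo et al. (2024) uses the algorithm of Daskalakis and Syrgkanis (2016), which hallucinates copies of all $K$ outcomes. Later work adapts to easier losses on a finite outcome space (Frongillo et al., 2026; arXiv:2612.25866). Dewasurendra (2026) shows that the Bayesian bootstrap replaces $K$ by the number of distinct observed outcomes, which in our setting can be $T$. Random reweighting is also studied by Li and Tewari (2018) for finitely many actions.

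The closest dimension-free result is that of Fishelson et al. (2025), building on Peng (2025). Their forecaster is $\epsilon$-calibrated after $\exp(\widetilde O(\rho/\epsilon^2))$ rounds in every norm that has a strongly convex regularizer of range $\rho$. This corresponds to error about $T/\sqrt{\log T}$. Our random delay borrows their idea of mixing uniformly over time scales.

For agnostic proper online learning with an empirical risk minimization (ERM) oracle, Assos et al. (2023) obtain regret $\widetilde O(T^{1-1/(2m+4)})$. Here $m$ is the threshold dimension, which can be exponential in $d$. Their learner makes about $T^d$ calls per round and evaluates the returned hypotheses. Ours makes one call, on a dataset that depends on neither the class nor earlier answers. See Hazan and Koren (2016) and Attias et al. (2026) for further results on oracle complexity, and Buzaglo and Hazan (2026) and Voitovych et al. (2026) for stochastic or smoothed inputs.

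Several of our tools have known sources:

- The height is a one-sided variant of the eluder dimension, and Lemma 2 follows the Ramsey argument of Li et al. (2022).
- Encoding hypotheses by the positions of mistakes is due to Ben-David et al. (2009).
- The potential in Appendix C is in the spirit of Srebro et al. (2011).
- The decomposition in Appendix B is modeled on Petermichl's (2000) representation of the Hilbert transform.

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $L=\log_2T$, and assume $T\ge16$. The set of finitely supported distributions on $\mathcal Y$ is $\Delta(\mathcal Y)$, and $\mathbf e_y$ is the point mass at $y$. Forecasters and losses are assumed measurable.

**Decision Problems and Proper Losses:** A *decision problem* is a map $M:\mathcal A\times\mathcal Z\to V$. The action set $\mathcal A$ and the state set $\mathcal Z$ are arbitrary, and $V\subset[0,1]$ is finite with $|V|\ge2$. Let $\gamma$ be the smallest distance between two elements of $V$. An *agent of type $M$* consists of a nonempty set $\mathcal A'\subseteq\mathcal A$, a map $\phi:\mathcal Y\to\mathcal Z$, and a selection of best responses
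$$a(p)\in\operatorname*{argmin}_{a\in\mathcal A'}\ \mathbb E_{y\sim p}M(a,\phi(y)).$$
The loss $\ell(p,y)=M(a(p),\phi(y))$ is bounded and proper. We denote the class of all such losses by $\mathcal L_M$.

**Problem Setting:** The forecaster draws $p_t\in\Delta(\mathcal Y)$ after seeing $y_1,\dots,y_{t-1}$. For a fixed agent, write $\ell_t(a)=M(a,\phi(y_t))$ and
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\mathrm{OPT},\qquad \mathrm{OPT}=\min_{a\in\mathcal A'}\sum_{t=1}^T\ell_t(a).$$
The pseudo U-calibration error is $\mathsf{PUCal}_{\mathcal L_M}=\sup_{\ell\in\mathcal L_M}\mathbb E[\mathrm{Reg}_\ell]$. Let $\mathsf U_T(M)$ be its minimax value for $\mathcal Y=[0,1]$. Since $\phi$ is arbitrary, the points of $[0,1]$ serve only as names.

**Two Dimensions:** Let $d(M)$ be the Littlestone dimension of the binary class
$$\{(z,v)\mapsto\mathbf 1[M(a,z)>v]:a\in\mathcal A\}$$
on $\mathcal Z\times V$. An *elimination sequence* of length $n$ consists of actions $a_1,\dots,a_{n+1}$ and states $z_1,\dots,z_n$ with
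$$M(a_i,z_i)>M(a_j,z_i)\quad\text{for all }i<j.$$
The *height* $h(M)$ is the supremum of these lengths. Following the all-zero branch of a shattered tree shows that $d(M)\le h(M)$. As an example, caching at most $k$ items from an infinite library, with loss $\mathbf 1[z\notin a]$, has height $k$.

We use the following standard facts.

**Lemma 1.** *Let $\mathcal F$ be a binary class of Littlestone dimension $d$.*

*(a) (Littlestone, 1988) If $d<\infty$, some deterministic online learner makes at most $d$ mistakes on every sequence labeled by a member of $\mathcal F$. The points in a prefix, together with the positions of the mistakes, determine the labels of that prefix. In particular, $\mathcal F$ has at most $(n+1)^d$ patterns on $n$ points.*

*(b) (Shelah, Hodges; see Alon et al., 2019, Theorem 3) We have $d=\infty$ if and only if, for every $n$, there are $f_1,\dots,f_n\in\mathcal F$ and $x_1,\dots,x_n$ with $f_j(x_i)=\mathbf 1[j\le i]$. Hence finiteness of $d$ is preserved when functions and points are exchanged.*

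*(c) (Haussler, 1995) Under any distribution, a subset of $\mathcal F$ whose members pairwise disagree with probability more than $\delta$ has size at most $e(d+1)(2e/\delta)^d$.*

*(d) (Bernstein's inequality and a union bound) If $X_1,\dots,X_n$ are independent Bernoulli$(\rho)$ variables and $v$ ranges over $N$ vectors in $[0,1]^n$, then*
$$\mathbb E\max_v\Big|\sum_s(X_s/\rho-1)v_s\Big|=O\Big(\sqrt{n\ln(2N)/\rho}+\ln(2N)/\rho\Big).$$

**Oblivious and Adaptive Adversaries:** All proofs treat oblivious adversaries. Our algorithms use fresh randomness in each round, so the conditional law of $p_t$ depends only on $y_1,\dots,y_{t-1}$. Replacing each loss by its conditional expectation therefore extends the upper bounds to adaptive adversaries.

## 3 The Three Regimes of U-Calibration Error

This section establishes our main result. Throughout, $c>0$ is an absolute constant, and the constants hidden by asymptotic notation may depend on $M$.

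**Theorem 1.** *Let $M$ be a decision problem and $d=\max(1,d(M))$.*

1. *If $h(M)<\infty$, then $\mathsf U_T(M)=O(T^{1-c/d^2})$.*
2. *If $h(M)=\infty$ and $d<\infty$, then*
$$\Omega\Big(\frac T{\log T}\Big)\le\mathsf U_T(M)\le O\Big(\frac{T(\log\log T)^6}{\log T}\Big).$$
3. *If $d=\infty$, then $\mathsf U_T(M)=\Theta(T)$.*

*Algorithm 1 with $\Lambda=1$ attains these upper bounds for all $M$ simultaneously, on every outcome space.*

Theorem 1 follows from Theorems 2, 3, and 4 below.

### 3.1 Algorithm

For a parameter $\Lambda\ge1$, define a random *weight* $w$ by
$$\mathbb P(w=2^j)=\rho_j:=\frac{2^{-j-j^2/(\Lambda L)}}{L^2},\qquad j=1,\dots,\lfloor L\rfloor,$$
and $w=1$ with the remaining probability.

Let $H=\lceil L/\log_2L\rceil$, and define a random *delay* $R$ as follows. Draw $u$ uniformly from $\{1,2,4,\dots,2^{H-1}\}$. Then draw $U,U'$ independently and uniformly from $\{0,\dots,u-1\}$, and set $R=u+U-U'$. Note that $1\le R<2^H=T^{o(1)}$.

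> **Algorithm 1: Follow the delayed, reweighted leader**
>
> For $t=1,\dots,T$:
> 1. Draw a fresh delay $R$ and fresh independent weights $w_1,\dots,w_{t-1}$.
> 2. Predict $p_t\propto\sum_{s\le t-R}w_s\mathbf e_{y_s}$, or a fixed default if $t\le R$. Observe $y_t$.

**Theorem 2.** *Suppose $h(M)<\infty$, $d\ge d(M)$ is an integer, and $1\le\Lambda\le d$. Then Algorithm 1 ensures $\mathsf{PUCal}_{\mathcal L_M}=O(T^{1-c\Lambda/d^2})$.*

The proof is in Appendix A, and the idea is as follows. Regret arises in rounds $s$ in which two nearly optimal actions have different losses. Because of the heavy weights, this pair is rarely nearly optimal again, at any of a range of time scales. So only a small part of a block of time can contain rounds whose pairs behave alike on that block. The Littlestone dimension lets us sort all pairs into few groups that behave alike at every scale simultaneously. Each group then occupies a thin, Cantor-like set of rounds.

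**Theorem 3.** *If $d(M)<\infty$, then Algorithm 1 ensures $\mathsf{PUCal}_{\mathcal L_M}=O(T(\log\log T)^6/\log T)$.*

Here we compare a delay of $R$ with a lookahead of $R$, which has almost no regret. Their difference is an average over $H$ scales, and we show that its sum over all scales is only $T\,\mathrm{polylog}(H)$. The proof is in Appendices B and C.

### 3.2 Lower Bounds

We first extract a canonical subproblem.

**Lemma 2.** *If $h(M)=\infty$, there are $\alpha,\beta,\theta\in V$ with $\beta>\alpha$ and $\theta\ge\alpha$ such that, for every $n$, some $a_0,\dots,a_n$ and $z_0,\dots,z_n$ satisfy*
$$M(a_j,z_i)=\begin{cases}\alpha&j>i,\\ \beta&j=i,\\ \theta&j<i.\end{cases}$$
*If $d(M)=\infty$, one can take $\theta>\alpha$.*

*Proof.* Take a long elimination sequence, and color each pair $i<j$ by
$$\big(M(a_j,z_i),\,M(a_i,z_i),\,M(a_i,z_j)\big).$$
By Ramsey's theorem, some color $(\alpha,\beta,\theta)$ has arbitrarily large monochromatic sets. Dropping the last index of such a set gives the pattern, and $\beta>\alpha$ by the definition of an elimination sequence.

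If $d(M)<\infty$, Lemma 1(b) forces $\theta=\alpha$. If $d(M)=\infty$, Lemma 1(b) lets us start from sequences with $M(a_j,z_i)>M(a_{j'},z_i)$ whenever $j\le i<j'$. These give $\theta>\alpha$. ∎

**Theorem 4.** *If $h(M)=\infty$, then $\mathsf U_T(M)\ge\gamma T/(\lceil L\rceil+1)$. If $d(M)=\infty$, then $\mathsf U_T(M)\ge\gamma T$.*

*Proof.* Apply Lemma 2 with $n=T+1$, and let $\mathcal A'=\{a_1,\dots,a_{T+1}\}$. On $z_0,\dots,z_T$, the action $a_{T+1}$ always has the smallest possible loss $\alpha$.

Draw $y_1,\dots,y_T$ independently and uniformly from $[0,1]$. Let $\tau(p)$ be the largest $s$ with $p(y_s)>0$, or $0$ if there is none. Almost surely the outcomes are distinct and $\tau(p_t)<t$ for all $t$. Every agent below maps all points other than $y_1,\dots,y_T$ to $z_0$.

For the second claim, let $\phi(y_s)=z_s$, and break ties toward the smallest index. The action $a_t$ is a best response to $p_t$, so the agent plays some $a_j$ with $j\le t$. It loses at least $\alpha+\gamma$ in every round.

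For the first claim, define one agent for each $k=0,\dots,\lceil L\rceil$ by
$$\phi(y_s)=z_{\lceil s/2^k\rceil},\qquad a(p)=a_{\lceil\tau(p)/2^k\rceil+1}.$$
This action has loss $\alpha$ on the support of $p$, so it is a best response. In round $t$, agent $k$ loses at least $\alpha$, and it loses $\beta$ if
$$D_k:=\lceil t/2^k\rceil-\lceil\tau(p_t)/2^k\rceil=1.$$
We have $D_0\ge1$, $D_{k+1}\ge\lfloor D_k/2\rfloor$, and $D_{\lceil L\rceil}\le1$. The first $k$ with $D_k\le1$ therefore has $D_k=1$. Hence the regrets of these agents sum to at least $\gamma T$.

In both cases, averaging yields a fixed outcome sequence and a fixed agent with the claimed expected regret. ∎

Infinitely many outcomes are used only to keep the outcomes distinct and unguessed. If $|\mathcal Y|=K$ and forecasts have support size at most $S$, the same proof gives half of these bounds once $K\ge2T^2(S+1)$.

## 4 Improved Bounds for Labeled Outcomes

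Now let $\mathcal Y=\mathcal X\times\{0,1\}$. An agent has a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and the loss $M(a,(x,b))=\mathbf 1[a(x)\ne b]$. A forecast is a weighted dataset, and a best response is an ERM. Here $d(M)$ is the Littlestone dimension of $\mathcal H$.

Every infinite class has infinite height: repeatedly choose a point on which the remaining hypotheses disagree, and give it a label shared by infinitely many of them. So a forecaster that treats outcomes as mere names cannot beat $T/\log T$ on any infinite class.

The ability to flip a label changes this. In the *signed* version of Algorithm 1, the weight equals each of $2^j$ and $-2^j$ with probability $\rho_j$, and equals $1$ otherwise. An example with $w_s<0$ enters the forecast with its label flipped and with weight $|w_s|$. A best response then minimizes $\sum_{s\le t-R}w_s\ell_s(a)$. The weights are integers, so the forecast is an ordinary dataset of expected size $O(t)$.

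**Theorem 5.** *Let $d\ge1$ be an integer.*

1. *For $1\le\Lambda\le d$, the signed algorithm has expected regret $O_d(T^{1-c\Lambda/d^2})$ for every class of Littlestone dimension at most $d$ and every ERM rule. In particular, $\Lambda=d$ gives $O_d(T^{1-c/d})$, and $\Lambda=1$ gives $O_d(T^{1-c/d^2})$ for all $d$ at once.*
2. *For $\mathcal X=[0,1]$, every forecaster has expected regret at least $T^{1-6/d}-1$ for some such class, ERM rule, and outcome sequence.*

*Proof.* Part 1 is proved together with Theorem 2 in Appendix A.

For part 2, let $k=\lceil d/2\rceil$ and $\epsilon=T^{-3/k}$. Draw $x_1,\dots,x_T$ independently and uniformly, and give them all the label $0$. Define hypotheses $a_1,\dots,a_{T+1}$ by letting the values $a_i(x_t)$, for $i\le t$, be independent Bernoulli$(\epsilon)$ variables. All other values are $0$. The ERM rule prefers the smallest index.

Almost surely, $a_t,\dots,a_{T+1}$ all vanish on the points in the support of $p_t$. The selected index is therefore at most $t$. It is also independent of the values at $x_t$. Since $a_{T+1}$ has zero loss, the expected regret is $\epsilon T$.

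The matrix $(a_i(x_t))$ contains a $k\times k$ all-ones submatrix with probability at most $T^{2k}\epsilon^{k^2}\le1/T$. So some realization without one has expected regret at least $\epsilon T-1\ge T^{1-6/d}-1$. Its Littlestone dimension is at most $2k-1\le d$. Indeed, in a shattered tree of depth $2k$, following the label $1$ for $k$ steps would leave $2^k\ge k$ hypotheses that equal $1$ on the same $k$ points. ∎

## 5 Conclusion and Future Directions

For finite-valued decision problems, the Littlestone dimension determines whether a common forecast can work on an unstructured outcome space. The height determines whether it needs polynomially or exponentially many rounds.

Three questions remain open: 1) the optimal exponent in the first regime, where we do not know whether $T^{1/2+o(1)}$ is always possible; 2) whether the $\log\log T$ factors in the second regime can be removed; and 3) a scale-sensitive classification for losses with infinitely many values.

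## A Proof of Theorem 2 and Theorem 5(1)

We call the setting of Theorem 2 the *unsigned case* and that of Theorem 5(1) the *signed case*.

**Common notation.** Fix an agent and an outcome sequence. The expected regret is unchanged if all rounds share one delay $R$ and one weight sequence $w_1,\dots,w_T$, so we assume this. In both cases $\mathbb E|w-1|\le2/L$. Hence $\mu:=\mathbb Ew\ge1/2$ and $\mathbb E|w|\le2$. For $a\in\mathcal A'$, put
$$C_t(a)=\sum_{1\le s\le t}w_s\ell_s(a),\qquad f_t(a)=C_t(a)-\min C_t,\qquad S_t(G)=\{a:f_t(a)\le G\}.$$
Let $b_t\in S_t(0)$ be the response to the forecast built from the first $t$ outcomes, or to the default if $t\le0$. The agent plays $b_{t-R}$ in round $t$. Since losses lie in $[0,1]$,
$$|f_t(a)-f_{t'}(a)|\le\sum_{t<r\le t'}|w_r|\qquad(t\le t').\tag{1}$$
By Lemma 1(a), the actions induce at most $N=(|V|T+1)^d$ loss vectors on $[T]$.

**Parameters.** Set
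$$m=30d,\qquad\epsilon=2^{-\lfloor\Lambda L/(100m^2)\rfloor},\qquad n_k=\epsilon^{-5(m+k)}\quad(0\le k\le m).$$
For $k\in[m]$, set $W_k=\epsilon^3n_k$ and $G_k=\gamma W_k/4$. Up to a factor of $2$, $\epsilon$ is a fixed negative power of $T$, and we may assume that $T$ is large. The notation $\widetilde O$ hides powers of $L$ and constants depending on $d$, $V$, and (in the unsigned case) $h(M)$.

Let $J=\log_2n_0$. For large $T$ we have $2J\le L$ and
$$\tfrac15\log_2\tfrac1\epsilon\le\frac{J^2}{\Lambda L}\le\tfrac14\log_2\tfrac1\epsilon.$$
Each $W_k$ is a power of two with $2\le W_k\le n_m=2^{2J}\le T$. Consequently,
$$\mathbb P(w=W_k)\ge\frac{\epsilon}{W_kL^2}=\frac1{\epsilon^2L^2n_k},\qquad\mathbb E\big[|w|\mathbf 1[|w|>n_0]\big]\le\epsilon^{1/5}.\tag{2}$$

**Step 1: Regret comes from contested rounds.** Call round $t$ *contested* if $\ell_t$ is not constant on $S_{t-1}(n_0)$. This event is independent of $w_t$.

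The Be-the-Leader lemma (Kalai and Vempala, 2005) gives $\sum_tw_t\ell_t(b_t)\le\min C_T$. Also, $\mathbb E\min C_T\le\mu\,\mathrm{OPT}$, and $w_t$ is independent of $b_{t-R}$. Therefore
$$\mu\,\mathbb E[\mathrm{Reg}_\ell]\le\mathbb E\sum_t|w_t|\,\mathbf 1[\ell_t(b_{t-R})\ne\ell_t(b_t)].$$
By (1), both $b_t$ and $b_{t-R}$ lie in $S_{t-1}(n_0)$ unless $|w_t|>n_0$ or the preceding $2^H$ weights have absolute sum greater than $n_0$. The latter event is independent of $w_t$ and has probability at most $2^{H+1}/n_0\le\epsilon$. By (2),
$$\mathbb E[\mathrm{Reg}_\ell]\le O(\epsilon^{1/5}T)+4\,\mathbb E\,\#\{\text{contested rounds}\}.\tag{3}$$

**Step 2: Nearly optimal actions agree on most of the recent past.** For $k\in[m]$ and $t\in[T]$, let $D_t^k$ be the set of $s\in(t-n_k,t]\cap[T]$ for which $\ell_s$ is not constant on $S_t(G_k)$. We claim that
$$\mathbb E|D_t^k|=\widetilde O(\epsilon n_k).\tag{4}$$

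Fix $t$ and $k$. Abbreviate $n=n_k$, $W=W_k$, $S=S_t(G_k)$, $b=b_t$, and $\rho=\mathbb P(w=W)$. In this step, $s$ ranges over $(t-n,t]\cap[T]$.

Let $g_s(x)$ be the value of $\ell_s(b_t)$ when $w_s$ is replaced by $x$. This function does not depend on $w_s$. Adding the optimality inequalities for two values of $x$ shows that it is nonincreasing. Moreover, for $a\in S$,
$$x\ge w_s+\tfrac W2\ \Rightarrow\ g_s(x)\le\ell_s(a),\qquad x\le w_s-\tfrac W2\ \Rightarrow\ g_s(x)\ge\ell_s(a).\tag{5}$$
Indeed, optimality of the new minimizer gives $(x-w_s)(g_s(x)-\ell_s(a))\le\gamma W/4$, while distinct loss values differ by at least $\gamma$.

Let $x_0=1$ in the unsigned case and $x_0=-W$ in the signed case. Then $\rho':=\mathbb P(w=x_0)\ge\rho$. Call $s$ *influential* if $g_s(x_0)>g_s(W)$, an event independent of $w_s$. We have
$$\begin{aligned}\gamma\,\mathbb E\,\#\{\text{influential }s\}&\le\sum_s\mathbb E[g_s(x_0)-g_s(W)]\\&=\mathbb E\sum_s\Big(\frac{\mathbf 1[w_s=x_0]}{\rho'}-\frac{\mathbf 1[w_s=W]}{\rho}\Big)\ell_s(b)=\widetilde O(\epsilon n).\end{aligned}\tag{6}$$
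The last step applies Lemma 1(d) twice to the $N$ loss vectors, using $1/\rho\le\epsilon^2L^2n$. Note also that $\mathbb P(|w_s|>W/2)\le4/W\le4\epsilon$.

*Signed case.* By (5), every $s\in D_t^k$ with $|w_s|\le W/2$ is influential. This proves (4).

*Unsigned case.* Write $D_t^k=D^<\cup D^>$, according to whether some $a\in S$ has $\ell_s(a)<\ell_s(b)$ or $\ell_s(a)>\ell_s(b)$. If $s\in D^<$ and $w_s\le W/2$, then monotonicity and (5) give
$$g_s(1)\ge\ell_s(b)>\ell_s(a)\ge g_s(W).$$
So $s$ is influential, and $\mathbb E|D^<|=\widetilde O(\epsilon n)$.

For $a\in S$, let $X(a)=\{s:\ell_s(a)>\ell_s(b)\}$. If $s\in X(a)$ and $w_s=W$, then (5) gives $g_s(1)\ge\ell_s(a)>g_s(W)$, so $s$ is influential. Thus
$$|X(a)|\le\sum_{s\in X(a)}\Big(1-\frac{\mathbf 1[w_s=W]}\rho\Big)+\sum_s\frac{\mathbf 1[w_s=W]}\rho\,\mathbf 1[s\text{ influential}].$$
The set $X(a)$ always belongs to a fixed family of at most $N^2$ sets. Applying Lemma 1(d) to the first sum, and independence and (6) to the second, gives $\mathbb E\max_{a\in S}|X(a)|=\widetilde O(\epsilon n)$.

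Finally, cover $D^>$ greedily. As long as possible, choose $s_j\in D^>\setminus\bigcup_{i<j}X(a_i)$ and $a_j\in S$ with $s_j\in X(a_j)$. For $i<j$,
$$\ell_{s_j}(a_i)\le\ell_{s_j}(b)<\ell_{s_j}(a_j).$$
So the chosen actions in reverse order, followed by $b$, form an elimination sequence. Hence $|D^>|\le h(M)\max_{a\in S}|X(a)|$, which proves (4). This is the only use of the height.

**Step 3: Most rounds are regular.** The *level-$k$ blocks* are the sets $((i-1)n_k,in_k]\cap[T]$. For $k\ge1$, each has at most $\epsilon^{-5}$ children at level $k-1$. Call $s$ *regular* if:

- (i) for $0\le k\le m$, its level-$k$ block $I$ satisfies $\sum_{r\in I}|w_r|\le n_k/\epsilon$;
- (ii) for $1\le k\le m$, at most $\sqrt\epsilon\,n_k$ values of $t$ satisfy $s\in D_t^k$.

By Markov's inequality, the expected number of rounds that violate (i) is $O(\epsilon T)$. By (4) and double counting, the expected number that violate (ii) is $\widetilde O(\sqrt\epsilon\,T)$.

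**Step 4: Few regular rounds are contested.** Fix the weights, and let $\mathcal S$ be the set of regular contested rounds. For each $s\in\mathcal S$, choose $a_s,a_s'\in S_{s-1}(n_0)$ with $\ell_s(a_s)\ne\ell_s(a_s')$.

Consider a level-$k$ block $I$ that meets $\mathcal S$, with $k\ge1$. We choose a list of $q=\widetilde O(\epsilon^{-4})$ rounds of $I$, with the same $q$ for all blocks, such that any two actions with equal losses on the list satisfy
$$\sum_{r\in I}|w_r|\,|\ell_r(a)-\ell_r(a')|\le G_k/2.\tag{7}$$
To see that such a list exists, sample rounds with probability proportional to $|w_r|$. By (i), one sample separates a pair that violates (7) with probability at least $\gamma\epsilon^4/8$. A union bound over the at most $N^2$ pairs of loss vectors suffices.

For $s\in\mathcal S$, concatenate the lists of its blocks from level $m$ down to level $1$. Replace each listed round $r$ by the $|V|$ queries $(\phi(y_r),v)$, $v\in V$. Run the learner of Lemma 1(a) on this sequence twice, with labels given by $a_s$ and by $a_s'$. The *signature* of $s$ is the resulting pair of sets of mistake positions. For large $T$, the number of signatures is at most
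$$(mq|V|+1)^{2d}\le\epsilon^{-9d}.$$

Suppose $s$ and $s'$ have the same signature and lie in the same level-$k$ block $I$. Their query sequences agree through the list of $I$, so their labels do too. Hence (7) holds for the pair $(a_s,a_{s'})$ and for the pair $(a_s',a_{s'}')$.

Fix a signature, and let $\mathcal S'$ be the set of rounds that have it. Let $I$ be a level-$k$ block that meets $\mathcal S'$, with $k\ge1$, and let $s=\min(\mathcal S'\cap I)$. Suppose a child $I'$ of $I$ does not contain $s$ but contains some $s'\in\mathcal S'$. By (7),
$$f_{s'-1}(a_s)\le f_{s'-1}(a_{s'})+\big[C_{s-1}(a_s)-C_{s-1}(a_{s'})\big]+G_k/2\le2n_0+G_k/2.$$
Now apply (1), and apply (i) to $I'$. Since $G_k=\gamma n_{k-1}/(4\epsilon^2)$, every $t\in I'$ satisfies
$$f_t(a_s)\le2n_0+G_k/2+n_{k-1}/\epsilon\le G_k.$$
The same holds for $a_s'$. Therefore $s\in D_t^k$ for all $t\in I'$.

By (ii), at most $\sqrt\epsilon\,\epsilon^{-5}$ children of full length have this property. Adding the child that contains $s$ and one truncated child, $\mathcal S'$ meets at most
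$$\sqrt\epsilon\,\epsilon^{-5}+2\le\epsilon^{1/3}\epsilon^{-5}$$
children of $I$. Multiplying over the levels gives
$$|\mathcal S'|\le\lceil T/n_m\rceil\,(\epsilon^{1/3}\epsilon^{-5})^m\,n_0\le2\epsilon^{10d}T.$$
Summing over signatures, $|\mathcal S|\le2\epsilon T$.

Together with Step 3 and (3), this yields $\mathbb E[\mathrm{Reg}_\ell]=O(\epsilon^{1/5}T)=O(T^{1-c\Lambda/d^2})$ with $c=1/450000$. ∎

## B Proof of Theorem 3

Consider the matrix
$$Q=\frac14\begin{pmatrix}0&3&-2&-1\\-3&0&3&0\\2&-3&0&1\\1&0&-1&0\end{pmatrix}.$$
It is antisymmetric, and its rows and columns sum to zero. For a matrix $B$ and an integer interval $I$ with consecutive quarters $I^1,\dots,I^4$, define
$$\Gamma_B(I)=\sum_{i,j}Q_{ij}\operatorname*{avg}_{s\in I^i,\ t\in I^j}B(s,t).$$
The following inequality is proved in Appendix C.

**Lemma 3.** *Let $I_0$ be an interval whose length is divisible by $4^m$, where $m\ge1$. Let $I_{l+1}$ be a uniformly random quarter of $I_l$. Suppose the rows and the columns of $B:I_0\times I_0\to\{0,1\}$ both form classes of Littlestone dimension at most $D$, where $D\ge1$. Then*
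$$\mathbb E\sum_{l<m}|\Gamma_B(I_l)|=O_D\big(\log^5(2m)\big).$$

We use the common notation of Appendix A and condition on the weights. Extend the sequences by $b_s=b_T$ and $\ell_s=\ell_T$ for $s>T$. For $r\in\mathbb Z$, let
$$F(r)=\sum_{t=1}^T\ell_t(b_{t-r}).$$
The agent's conditional expected loss is $\mathbb E_RF(R)$.

**Step 1: Lookahead has small regret.** Let $Z=\sum_t|w_t-1|$, so that $\mathbb EZ\le2T/L$.

Fix $n\ge1$ and a residue class modulo $n+1$. Let $t^+$ be the first member of this class with $t^+\ge t$. Be-the-Leader, applied to the resulting blocks, gives $\sum_tw_t\ell_t(b_{t^+})\le\min C_T$. Removing the weights gives $\sum_t\ell_t(b_{t^+})\le\mathrm{OPT}+Z$. Summing over the residue classes and using $F(0)\ge0$, we obtain
$$\sum_{r=1}^nF(-r)\le n(\mathrm{OPT}+2Z)+T.\tag{8}$$

The law of the delay is
$$\kappa(r)=\frac1H\sum_{k=0}^{H-1}4^{-k}\big(2^k-|r-2^k|\big)_+.$$
It is nonincreasing for $r\ge1$: on $[2^k,2^{k+1}]$, with $k<H$, its slope is $(-4^{-k}+\sum_{k<j<H}4^{-j})/H<0$. Also, $\kappa(1)\le2/H$. Multiplying (8) by $\kappa(n)-\kappa(n+1)$ and summing over $n$ gives
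$$\mathbb E_RF(-R)\le\mathrm{OPT}+2Z+2T/H.\tag{9}$$

**Step 2: Delay minus lookahead is a sum over scales.** For independent $U,U'$ uniform on $\{0,\dots,u-1\}$, put
$$F_j(u)=\mathbb E\,F(ju+U-U'),\qquad o_j(u)=F_j(u)-F_{-j}(u).$$
Since $U-U'$ is symmetric, $\mathbb E_R[F(R)-F(-R)]=\frac1H\sum_{k<H}o_1(2^k)$.

A uniform variable on $\{0,\dots,2u-1\}$ is $U$ plus $u$ times a fair bit. Hence $o_1(2u)=\frac14o_1(u)+\frac12o_2(u)+\frac14o_3(u)$, and
$$A(u):=2o_1(u)-o_1(2u)=\tfrac74o_1(u)-\tfrac12o_2(u)-\tfrac14o_3(u)=\sum_{i,j}Q_{ij}F_{j-i}(u).$$
Since $|o_1|\le T$, telescoping gives
$$\sum_{k<H}o_1(2^k)\le\sum_{k<H}A(2^k)+2T.\tag{10}$$

**Step 3: Applying Lemma 3.** Let $B(s,t)=\ell_t(b_s)$. Shifting the range of $t$ in the definition of $F$ by $\sigma$ changes $F$ by at most $\sigma$. So for every integer $\sigma\ge0$,
$$\sum_{x=1}^T\Gamma_B\big([x+\sigma,\,x+\sigma+4u)\big)=A(u)+O(\sigma+u).\tag{11}$$

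Up to an additive constant, which $\Gamma$ ignores, $B$ is a nonnegative combination of the matrices $\mathbf 1[B>v]$, $v\in V$, with coefficients summing to at most $1$. By Lemma 1(b), each of these satisfies the hypothesis of Lemma 3 with $D$ depending only on $M$. The conclusion of Lemma 3 therefore holds for $B$.

Fix a parity, and let $k^*<H$ be the largest index of that parity. For each $x\in[T]$, apply Lemma 3 to $I_0=[x,x+4\cdot2^{k^*})$ with $m=\lfloor k^*/2\rfloor+1$. The quarters of $I_l$ have length $2^{k^*-2l}$. The offset of $I_l$ in $I_0$ is at most $2^{H+1}$, and its law does not depend on $x$. Summing over $x$ and over both parities, (11) gives
$$\sum_{k<H}A(2^k)=O(T\log^5H+H2^H).$$
Combining this with (9) and (10), and averaging over the weights, we conclude that
$$\mathbb E[\mathrm{Reg}_\ell]=O\Big(\frac{T\log^5H}H\Big)=O\Big(\frac{T(\log\log T)^6}{\log T}\Big).\qquad∎$$

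## C Proof of Lemma 3

Let $\nu_l$ be the uniform distribution on $I_l$. These distributions form a martingale.

**Step 1: Partitions that rarely change.** Fix $\delta\in(0,1/2]$. At time $l$, the distance between two rows is the $\nu_l$-measure of the set of columns on which they differ. We maintain a partition of all rows into cells of diameter at most $\delta$.

To *build* a partition, take a maximal set of rows at pairwise distances greater than $\delta/20$, and assign every row to a nearest one. The cells have diameter at most $\delta/10$. By Lemma 1(c), the logarithm of their number is $O_D(\log(1/\delta))$. We build at time $0$, and rebuild whenever some cell has diameter greater than $\delta$. We claim that
$$\mathbb E\,\#\{\text{rebuilds}\}=O_D\big(\delta^{-1}\log(1/\delta)\big).\tag{12}$$

View the columns as hypotheses on the row indices, and fix a learner as in Lemma 1(a), extended arbitrarily to inconsistent histories. For a set $E$ of at most $D$ positive integers, *expert $E$* runs this learner, flips its predictions at the positions in $E$, and feeds its own outputs back as labels.

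To define a prior $\pi$ on the experts, draw $D$ independent integers $j\ge0$ with probabilities $1/((j+1)(j+2))$, and keep the positive ones. Then $\pi(E)\ge(2n+2)^{-2D}$ for every expert $E\subseteq[2n]$.

A *record* $\sigma$ is a finite sequence $(s_i,s_i',\lambda_i)_{i\le n}$ of pairs of rows and signs $\lambda_i\in\{\pm1\}$. Let $c_i=\{t:B(s_i,t)\ne B(s_i',t)\}$. Run expert $E$ on $s_1,s_1',s_2,s_2',\dots$, and let $x_i^E\in\{0,1\}$ indicate that its outputs on the $i$-th pair differ. With $\eta=\delta/20$, define the affine function
$$\Psi_\sigma(\nu)=\sum_i\lambda_i\nu(c_i)-\ln\sum_E\pi(E)\exp\Big(\sum_i\lambda_ix_i^E\Big)-\eta n.$$
For each column $t$, some expert $E\subseteq[2n]$ has $x_i^E=\mathbf 1[t\in c_i]$ for all $i$. Keeping only this expert in the sum and averaging over $t\sim\nu$ gives
$$\Psi_\sigma(\nu)\le2D\ln(2n+2)-\eta n\le2D\ln(4D/\eta).\tag{13}$$
There are finitely many records of each length, so $\max_\sigma\Psi_\sigma(\nu)$ is attained. The empty record shows that this maximum is nonnegative.

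At every build, select a maximizing record for the current distribution. Suppose $\sigma$ was selected at $\nu$, and the next rebuild occurs at $\nu'$. Then some pair of rows has a disagreement set $c$ with $\nu(c)\le\delta/10$ and $\nu'(c)>\delta$.

Consider appending this pair to $\sigma$. Let $x$ be the mean of $x^E_{n+1}$ under weights proportional to $\pi(E)\exp(\sum_{i\le n}\lambda_ix_i^E)$. Appending with sign $\lambda$ increases the logarithm in $\Psi$ by $\ln(1+x(e^\lambda-1))\le x(e^\lambda-1)$.

Taking $\lambda=-1$, maximality at $\nu$ gives $x(1-1/e)\le\delta/10+\eta$. Taking $\lambda=+1$ then gives
$$\max_{\sigma'}\Psi_{\sigma'}(\nu')\ge\Psi_\sigma(\nu')+\delta-e(\delta/10+\eta)-\eta\ge\Psi_\sigma(\nu')+\delta/2.$$
Thus the value of the currently selected record at $\nu_l$ moves by martingale increments, plus a jump of at least $\delta/2$ at each rebuild. It starts nonnegative and obeys (13). This proves (12).

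**Step 2: A bound for one interval.** Let $r=\lceil\log_2(2m)\rceil$, and run Step 1 for $\delta=2^{-1},\dots,2^{-r}$. For $q\in[r]$, let $\Pi_q$ be the common refinement of the first $q$ partitions. The logarithm of its number of cells is $O_D(q^2)$. By (12), it changes $O_D(q2^q)$ times in expectation.

Fix $I=I_l$ and work in $L^2(\nu_l)$. Let $P_q$ be conditional expectation given the current $\Pi_q$. Let $P_0$ be the mean and $P_{r+1}$ the identity. Define $P_q'$ in the same way for the columns. Regard $B$ as the operator $(B\chi)(s)=\operatorname{avg}_{t\in I}B(s,t)\chi(t)$.

For $0\le a,b\le r$, the kernel of $(1-P_a)B(1-P_b')$ is
$$\mathbb E_{s',t'}\big[B(s,t)-B(s',t)-B(s,t')+B(s',t')\big],$$
where $s'$ and $t'$ are uniform in the cells of $s$ and $t$ within $I$. If $t$ is uniform on $I$, then so is $t'$. Hence every row of this kernel has $L^1$ norm at most $2\cdot2^{-a}$. Likewise, every column has $L^1$ norm at most $2\cdot2^{-b}$. Schur's test gives
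$$\|(1-P_a)B(1-P_b')\|\le2\cdot2^{-(a+b)/2}.\tag{14}$$

Let $\chi_i=4\cdot\mathbf 1_{I^i}-1$. The rows and columns of $Q$ sum to zero, so $\Gamma_B(I)=\sum_{i,j}Q_{ij}\langle\chi_i,B\chi_j\rangle$. Since $P_0\chi_i=0$ and the partitions are nested,
$$\chi_i=\sum_{q=1}^{r+1}(1-P_{q-1})P_q\chi_i,$$
and the same holds with $P'$. By (14),
$$|\langle\chi_i,B\chi_j\rangle|\le4\Big(\sum_q2^{-q/2}\|P_q\chi_i\|\Big)\Big(\sum_q2^{-q/2}\|P_q'\chi_j\|\Big).$$
The Cauchy–Schwarz inequality now yields
$$|\Gamma_B(I)|\le O(r)\sum_{q=1}^{r+1}2^{-q}\sum_{i=1}^4\big(\|P_q\chi_i\|^2+\|P_q'\chi_i\|^2\big).\tag{15}$$

**Step 3: Summing over time.** Fix $q\le r$. Let $\omega$ and $\omega_i$ be the distributions of the $\Pi_q$-cell of a uniform point of $I$ and of $I^i$. On each cell that meets $I$, we have $P_q\chi_i=\omega_i/\omega-1$, and the ratio $\omega_i/\omega$ lies in $[0,4]$. On this range, $(x-1)^2\le8(x\ln x-x+1)$. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain
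$$\frac14\sum_i\|P_q\chi_i\|^2\le2\sum_i\mathrm{KL}(\omega_i\|\omega)=8\Big(\mathrm{Ent}(\omega)-\frac14\sum_i\mathrm{Ent}(\omega_i)\Big).$$
The last bracket is the expected drop in the entropy of the current partition when passing from $I_l$ to $I_{l+1}$. These drops telescope as long as $\Pi_q$ is unchanged, and each such stretch contributes at most $O_D(q^2)$. Therefore
$$\mathbb E\sum_{l<m}\sum_i\|P_q\chi_i\|^2=O_D(q^32^q),$$
and the same holds for $P_q'$.

For $q=r+1$, we have $\|\chi_i\|^2=3$ and $m2^{-r}\le1$. Summing (15) over $l$ thus gives
$$\mathbb E\sum_{l<m}|\Gamma_B(I_l)|=O_D\Big(r\Big(1+\sum_{q\le r}q^3\Big)\Big)=O_D(r^5).\qquad∎$$
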